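# A Sharp Sample-Size Threshold for ℓ₁-Regularized Low-Rank Matrix Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix regression with a rank constraint and an entrywise $\ell_1$ penalty works in simulations with very few samples, but existing theory does not say how many are needed. We determine this number, including its leading constant, for the global minimizer under Gaussian predictors. Let the $m\times q$ coefficient matrix be spread over an $s\times s$ block, where $s=o(d)$ and $d=\max(m,q)$. Let $R=o(s^2)$ be the rank used for fitting, which may exceed the true rank. Recovery has a sharp threshold at
$$n^*=\max_{1\le j\le R}\Psi(jd,\kappa_{R-j}),$$
where $\Psi$ is an explicit function and the numbers $\kappa_\ell$ interpolate between the effective and the exact sparsity of the coefficient. One mechanism sets the threshold: the estimator fits part of the signal with rank $R-j$ and interpolates the residual on $j$ rows. When $s^2\gg Rd$, the threshold is $(1+o(1))Rd$. In that regime the penalty halves the sample size for square matrices of known rank, and each superfluous unit of rank costs $d$ samples.

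## 1 Introduction

In regression on images or multichannel signals, the coefficient matrix is often of low rank and supported on a small region (Zhou and Li, 2014). Samples are scarce in such problems, so one would like to use both structures.

A convex approach is to add the $\ell_1$ norm to the nuclear norm (Richard et al., 2012). For a well-spread rank-$r$ signal on an $s\times s$ block of a $d\times d$ matrix, Oymak et al. (2015) showed that such combinations need at least of order $\min(s^2,rd)$ Gaussian measurements; see also Kliesch et al. (2019). Order $rs$, up to logarithms, is attainable with hard sparsity constraints or with penalties on the factors (Oymak et al., 2015; Lee et al., 2013; Foucart et al., 2019; Maly, 2021). These results give orders of magnitude. The general theory of exact thresholds (Donoho and Tanner, 2009; Stojnic, 2009; Chandrasekaran et al., 2012; Amelunxen et al., 2014) uses convexity to match its upper and lower bounds.

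Another approach keeps the rank as a hard constraint and adds a convex penalty. For the nuclear norm penalty, Zhang (2026) found the sharp restricted isometry condition, which does not depend on the rank used for fitting. Huang, Yu, Fan and Zhang (2022) combine the rank constraint with an entrywise $\ell_1$ penalty. They report that this double regularization helps at small sample sizes and is insensitive to the chosen rank. Their theory does not address either observation, because it assumes a nonsingular Hessian, which requires $n\ge mq$, and the penalty only enlarges their error bound.

We ask how many samples the $\ell_1$ penalty saves under a rank constraint, and how many are lost when the rank is chosen too large. To our knowledge, no threshold for this estimator has been published.

This paper makes three contributions. First, we find the threshold to first order. The true and working ranks may grow with the dimension, and the condition number of the coefficient is arbitrary. Second, we show that failure is a global phenomenon when the rank is correctly specified. The truth remains a strict local minimizer far below the threshold, while in rank one the global minimizer jumps from exact to asymptotically orthogonal. Third, we give a decomposition of low-rank matrices with small $\ell_1$ norm that yields the Gaussian width of a nonconvex descent set with the exact constant.

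## 2 Methodology

We observe
$$y_i=\langle X_i,C^*\rangle+\xi_i,\qquad 1\le i\le n,$$
or $y=\mathcal X(C^*)+\xi$, where the $X_i\in\mathbb R^{m\times q}$ have independent $N(0,1)$ entries. After transposing if necessary, $m\le q=d$. For a working rank $R$ and $\lambda>0$, the least squares estimator of Huang et al. (2022) is
$$\hat C_\lambda\in\arg\min_{\operatorname{rank}C\le R}\ \|y-\mathcal X(C)\|^2+\lambda\|C\|_1. \tag{1}$$
We use the closed rank constraint so that minimizers exist. For $\xi=0$ we also consider the limiting problem
$$\hat C_0\in\arg\min\{\|C\|_1:\ \operatorname{rank}C\le R,\ \mathcal X(C)=y\}. \tag{2}$$
The model of Huang et al. also has $p$ vector covariates. If these are unpenalized, linearly independent and independent of the $X_i$, projecting them out replaces $n$ by $n-p$. We therefore omit them.

Throughout, $\|\cdot\|_1$ is the entrywise norm and $\|\cdot\|$ is the Euclidean or operator norm. A set in a subscript means that entries, or rows, outside that set are replaced by zero.

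Two objects enter the threshold.

**The sparsity profile.** For $\ell\ge0$, let
$$\kappa_\ell=\sup_{\operatorname{rank}L\le\ell,\ L\ne C^*}\frac{(\|C^*\|_1-\|L\|_1)_+^2}{\|C^*-L\|_F^2}.$$
Suppose that $C^*$ has $k$ nonzero entries, all in a block $S$ with at most $s$ rows and $s$ columns. Replacing $L$ by $L_S$ shows that the supremum may be restricted to matrices supported on $S$. Moreover,
$$\|C^*\|_1^2/\|C^*\|_F^2=\kappa_0\le\kappa_1\le\dots\le\kappa_s=k\le s^2 .$$
Indeed, $\|C^*\|_1-\|L\|_1\le\langle\operatorname{sign}C^*,C^*-L\rangle\le\sqrt k\,\|C^*-L\|_F$ for all $L$, with equality when $C^*-L$ is a small positive multiple of $\operatorname{sign}C^*$.

**The interpolation capacity.** For $g\sim N(0,1)$, let $\mu(\tau)=\mathbb E(|g|-\tau)_+^2$ and
$$\Psi(N,\kappa)=\min_{\tau\ge0}\{\kappa\tau^2+N\mu(\tau)\}=N\psi(\kappa/N).$$
To first order, this is the number of independent standard normal responses that $N$ Gaussian features can interpolate with $\ell_1$ budget $\sqrt\kappa$. The minimizer solves $\kappa\tau=N\,\mathbb E(|g|-\tau)_+$, and then $\Psi=N\Pr(|g|>\tau)$.

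The function $e^{\tau^2/2}\mu(\tau)=\sqrt{2/\pi}\int_0^\infty x^2e^{-\tau x-x^2/2}dx$ decreases from $1$ and decays polynomially. It follows that
$$\psi(\rho)\sim2\rho\log(1/\rho)\quad(\rho\to0),\qquad \psi(\rho)\to1\quad(\rho\to\infty). \tag{3}$$
Increasing $\tau^2$ by $2\log 2$ at least halves $\mu(\tau)$, so
$$\Psi(2N,\kappa)\le\Psi(N,\kappa)+2\kappa\log2. \tag{4}$$

## 3 Asymptotic Theory

Sections 3.1–3.3 state and discuss the results. Section 3.4 outlines the argument, and the Appendix gives complete proofs.

### 3.1 The sharp threshold

We consider a sequence of problems with $d\to\infty$.

**Assumption 1.** $C^*$ has rank $r\ge1$ and is supported on $S=I\times J$, where $|I|,|J|\le s=o(d)$. The working rank satisfies $r\le R\le m$ and $R=o(s^2)$.

**Assumption 2.** Let $U$ and $V$ be orthonormal bases of the column and row spaces of $C^*$, and put $\omega(t)=\max_{|P|\le t}\max(\|U_P\|,\|V_P\|)$. Then $\omega(t)\to0$ for every sequence $t=o(s)$.

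**Remark 1.** Assumption 2 says that no vector in these spaces puts a fixed share of its energy on a vanishing fraction of the block. It holds if the rows of $U$ and $V$ have squared norm $O(1/s)$. It also covers Gaussian factors of rank $r=o(s)$, for which $\omega(t)^2=O((r+t\log(es/t))/s)$ with high probability. It places no condition on the singular values.

**Theorem 1 (Sharp threshold).** *Under Assumptions 1 and 2, define*
$$n^*=\max_{1\le j\le R}\Psi(jd,\kappa_{R-j}).$$
*For each fixed $\varepsilon\in(0,1)$ there are constants $c,K>0$, independent of $d$, such that the following hold with probability tending to one.*

*(a) If $n\ge(1+\varepsilon)n^*$, then $C^*$ is the unique solution of (2). Moreover, for all $\xi\in\mathbb R^n$ and all $\lambda>0$, every solution of (1) satisfies*
$$\|\hat C_\lambda-C^*\|_F\le K\max\Big(\frac{\lambda s}{n},\ \frac{\|\xi\|^2}{\lambda s}\Big).$$
*For $\lambda=\sqrt n\|\xi\|/s$ this bound is $K\|\xi\|/\sqrt n$.*

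*(b) If $n\le(1-\varepsilon)n^*$ and $\xi=0$, then $C^*$ does not solve (2), and $\inf_{\lambda\ge0}\|\hat C_\lambda-C^*\|_F>0$. If $R=r$, this infimum is at least $c\,\sigma_r(C^*)$, where $\sigma_r$ is the $r$-th singular value.*

### 3.2 Discussion of Theorem 1

**Special cases.** Lemma 1 below shows that $\kappa_\ell\asymp s^2$ for all $\ell$. Together with (3), this gives three simple forms.

- If $s^2=o(d)$ and $R$ is bounded, then $n^*\sim2\kappa_{R-1}\log(d/s^2)$.
- If $Rd=o(s^2)$, then $n^*\sim Rd$ for every admissible $C^*$.
- If the $k$ nonzero entries of $C^*$ have equal magnitude, then $n^*=\Psi(Rd,k)$.

**Comparison with a single structure.** Let $m=q=d$, fix $R=r$, and let the nonzero entries have equal magnitude. The $\ell_1$ norm alone needs about $2k\log(d^2/k)$ samples (Donoho and Tanner, 2009). The rank constraint alone needs about $r(2d-r)$, the dimension of the rank-$r$ manifold (Eldar et al., 2012). The first-order thresholds are as follows.

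| Support size | $\ell_1$ alone | Rank alone | Both |
|---|---|---|---|
| $k=d^\alpha$, $0<\alpha<1$ | $2(2-\alpha)k\log d$ | $2rd$ | $2(1-\alpha)k\log d$ |
| $k=d/\log d$ | $2d$ | $2rd$ | $2d\log\log d/\log d$ |
| $k=\rho d$ | $2\rho d\log d$ | $2rd$ | $\psi(\rho/r)\,rd$ |
| $d\ll k\ll d^2$ | $2k\log(d^2/k)$ | $2rd$ | $rd$ |

In each row, double regularization gains at least a factor of two over the better single structure. In the second row the gain is unbounded. On the other hand, $n^*$ is always at least of order $\min(s^2,Rd)$. Imposing the rank exactly therefore does not reach the order $rs\log(ed/s)$ that hard sparsity constraints attain (Foucart et al., 2019).

**Choice of the rank.** For $s^2\ll d$, bounded $R$ and entries of equal magnitude, overestimating the rank costs nothing to first order. This agrees with the insensitivity reported by Huang et al. (2022). For $s^2\gg Rd$, the threshold is proportional to the working rank and does not depend on the true rank.

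**Other losses.** The proof of (b) applies to any nonnegative loss that vanishes at zero residual, including Huber's loss.

### 3.3 Behavior below the threshold

**Theorem 2 (Failure is global).** *Let Assumptions 1 and 2 hold with $R=r$. Fix $\varepsilon\in(0,1)$ and let $n\ge\varepsilon n^*$. With probability tending to one, every $C\ne C^*$ with $\operatorname{rank}C\le r$, $\mathcal X(C)=\mathcal X(C^*)$ and $\|C\|_1\le\|C^*\|_1$ satisfies*
$$\|C-C^*\|\ge(1-\varepsilon)\sigma_r(C^*).$$
*If $r=1$, it also satisfies $|\langle C,C^*\rangle|\le\varepsilon\|C\|_F\|C^*\|_F$.*

Thus $C^*$ is a strict local minimizer of (2) at any fixed fraction of the threshold. An infinitesimal expansion on the manifold at $C^*$ cannot locate $n^*$. In rank one, the solution of (2) changes from asymptotically orthogonal to $C^*$ to equal to $C^*$ as $n$ crosses $n^*$.

### 3.4 Sketch of the Proof of Theorem 1

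We first record the order of $n^*$. Let $M=\min(s^2,Rd)$.

**Lemma 1.** *We have $r=o(s)$, and $\kappa_0\ge c_0s^2$ for some constant $c_0>0$ and all large $d$. Consequently $n^*\asymp M\log(eRd/M)$, and $x\log(eRd/x)=o(n^*)$ whenever $x=o(M)$.*

For part (b), take $L$ nearly attaining $\kappa_{R-j}$. The residual $\mathcal X(C^*-L)$ is independent of the predictors outside $S$. If $n$ is below $\Psi(jd,\kappa_{R-j})$, then $j$ rows can interpolate this residual at an $\ell_1$ cost smaller than the saving $\|C^*\|_1-\|L\|_1$.

For part (a), we must show that no other competitor does better. Let $w(\mathcal T)=\mathbb E\sup_{H\in\mathcal T}\langle G,H\rangle$, where $G$ is a standard Gaussian matrix, and let
$$\mathcal T_\theta=\Big\{\frac{C-C^*}{\|C-C^*\|_F}:\ C\neq C^*,\ \operatorname{rank}C\le R,\ \|C\|_1\le\|C^*\|_1+\theta s\|C-C^*\|_F\Big\}.$$

**Proposition 1.** *For fixed $\theta\in[0,1]$, $\;w(\mathcal T_\theta)\le(1+\theta/\sqrt{c_0}+o(1))\sqrt{n^*}$.*

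The proof uses three lemmas. The first shows that a low-rank matrix has small width if both its rows and its columns have small $\ell_1$ norms. Write $\nu(B)^2=\sum_i\|B_i\|_1^2$, where the $B_i$ are the rows of $B$. Let $\mathcal Z(p,D)$ be the set of $d\times d$ matrices $Z$ such that each of $Z$ and $Z^T$ can be written as $TB$ with
$$\|T\|\le1,\qquad\operatorname{rank}B\le p,\qquad\|B\|_F\le1,\qquad\nu(B)\le D.$$

**Lemma 2.** *For $1\le p\le d$ and $1\le D^2\le d$, we have $w(\mathcal Z(p,D))^2\le K\big(pD^2\log(ed/D^2)+p^2\big)$, where $K$ is an absolute constant.*

This is a metric analogue of the idea of Golovnev et al. (2016) that a low-rank matrix is cheaply described by sparse row and column bases. It leaves only a few heavy rows and columns. The next lemma splits the heavy rows into a part dominated by the light rows and a part that uses up rank.

**Lemma 3.** *Let $\mathcal C\subset\mathbb R^d$ be a subspace, $P$ a set of coordinates and $U$ a matrix with orthonormal columns. Let $\delta>0$ and $\delta+\|U_P\|\le\gamma\le1/2$. Then there are an orthogonal projection $\Pi$, with range supported on $P$ and rank $a\le\dim\mathcal C$, and a matrix $\Phi$ such that*

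*(i) $\|(\mathrm{Id}-\Pi)x_P\|\le\|x_{P^c}\|/\delta$ for all $x\in\mathcal C$;*

*(ii) $\Phi U=U$, $\dim\Phi\mathcal C\le\dim\mathcal C-a$, and $\|\Phi-(\mathrm{Id}-\Pi)\|\le2\gamma$.*

The last lemma shows that $a$ units of rank spent on heavy rows gain no more than $a$ single rows would. Let $\operatorname{soft}_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+$ act entrywise. As in the convex theory, we use the inequality
$$\langle Y,A\rangle\le\tau\|A\|_1+\langle\operatorname{soft}_\tau(Y),A\rangle. \tag{5}$$

**Lemma 4.** *Let $G$ be a $d\times d$ standard Gaussian matrix, and let $\Theta\subset[0,\infty)$ have at most $(R+1)^2$ elements. Let $\mathcal P$ be the set of orthogonal projections of rank at most $R$ whose range is supported on at most $s$ coordinates. Then, for an absolute constant $K$,*
$$\mathbb E\sup_{\Pi\in\mathcal P,\ \tau\in\Theta}\Big(\|\operatorname{soft}_\tau(\Pi G)\|_F-\sqrt{\operatorname{rank}(\Pi)\,d\,\mu(\tau)}\Big)_+\le K\sqrt{Rs\log(ed/s)}.$$

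If $j$ units of rank are spent on heavy rows and columns, only $R-j$ remain for the signal. The $\ell_1$ budget is then governed by $\kappa_{R-j}$, and the Cauchy–Schwarz inequality produces $\Psi(jd,\kappa_{R-j})$.

## 4 Applications

We evaluate the threshold for three families of signals.

**Two-dimensional shapes.** Magnify the square, T or cross of Huang et al. (2022) to side $s$ inside an image of side $d\gg s$. Their column and row spaces consist of vectors that are constant on a few intervals of length comparable to $s$, so Assumption 2 holds. The entries are binary, so $n^*=\Psi(Rd,k)$. For a given working rank, the threshold depends on the shape only through its area.

**Gaussian factors.** Let $R=1$ and $C^*=uv^T$, where the nonzero entries of $u$ and $v$ are the first $s$ terms of two standard normal sequences. By the strong law, Assumption 2 holds almost surely and $\kappa_0\sim4s^2/\pi^2$. Hence $n^*\sim\Psi(d,4s^2/\pi^2)$. Unlike the threshold of plain $\ell_1$ minimization, this one depends on the magnitudes of the entries.

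**A weak component.** Let $C^*$ have two diagonal blocks of side $s/2$, with constant entries $1$ and $\zeta\downarrow0$, and let $R=2$. Then $\kappa_0\sim k/2$. Taking $L$ to be $1-\zeta$ times the first block gives $\kappa_1=k$. Thus
$$n^*\sim\max\{\Psi(d,k),\ \Psi(2d,k/2)\}.$$
For $k\ll d$ the first term is larger, and the decisive competitor gives up only the weak block. For $k\gg d$ the second is larger, and it gives up both. The maximum over $j$ in Theorem 1 is therefore needed.

## 5 Summary

To first order, rank-constrained $\ell_1$ regression recovers the coefficient exactly when it is too expensive to trade part of the signal for a few rows that interpolate the residual. This criterion gives both the gain from double regularization and the cost of overestimating the rank. The results concern Gaussian predictors and global minimizers, and we do not claim that the latter can be computed efficiently. We have not treated blocks with $s\asymp d$, singular vectors that violate Assumption 2, or the logistic model.

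## References

- D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3.
- J. Batson, D. A. Spielman and N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
- V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky (2012). The convex geometry of linear inverse problems. *Found. Comput. Math.* 12.
- D. L. Donoho and J. Tanner (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* 22.
- Y. C. Eldar, D. Needell and Y. Plan (2012). Uniqueness conditions for low-rank matrix recovery. *Appl. Comput. Harmon. Anal.* 33.
- S. Foucart, R. Gribonval, L. Jacques and H. Rauhut (2019). Jointly low-rank and bisparse recovery: questions and partial answers. arXiv:1902.04731.
- A. Golovnev, O. Regev and O. Weinstein (2016). The minrank of random graphs. arXiv:1607.04842.
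- Y. Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317.
- H.-H. Huang, F. Yu, X. Fan and T. Zhang (2022). Robust regularized low-rank matrix models for regression and classification. arXiv:2205.07106.
- M. Kliesch, S. J. Szarek and P. Jung (2019). Simultaneous structures in convex signal recovery: revisiting the convex combination of norms. arXiv:1904.07893.
- K. Lee, Y. Wu and Y. Bresler (2013). Near optimal compressed sensing of a class of sparse low-rank matrices via sparse power factorization. arXiv:1312.0525.
- J. Maly (2021). Robust sensing of low-rank matrices with non-orthogonal sparse decomposition. arXiv:2103.05523.
- S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inf. Theory* 61.
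- E. Richard, P.-A. Savalle and N. Vayatis (2012). Estimation of simultaneously sparse and low rank matrices. *ICML*.
- Y. Seginer (2000). The expected norm of random matrices. *Combin. Probab. Comput.* 9.
- M. Stojnic (2009). Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666.
- R. Y. Zhang (2026). Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.
- H. Zhou and L. Li (2014). Regularized matrix regression. *J. R. Stat. Soc. B* 76.

## A Appendix

We use the Sudakov–Fernique inequality, the bound $\mathbb E\|G\|\le2\sqrt d$, and the fact that $Y^TY\preceq B^TB$ implies $Y=TB$ for some $T$ with $\|T\|\le1$. We also use the following results.

**(F1)** (Gaussian concentration.) If $f_1,\dots,f_N$ are $1$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_i(f_i-\mathbb Ef_i)_+\le\sqrt{2\log(N+1)}$.

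**(F2)** (Gordon, 1988.) For any subset $\mathcal T$ of the unit sphere and any $u>0$, we have $\inf_{H\in\mathcal T}\|\mathcal X(H)\|\ge\sqrt{n-1}-w(\mathcal T)-u$ with probability at least $1-e^{-u^2/2}$.

**(F3)** (Amelunxen et al., 2014, Theorem 7.1.) For a closed convex cone $\mathcal K$, let $\operatorname{sdim}\mathcal K$ be the mean squared norm of the projection of a standard Gaussian vector onto $\mathcal K$. If $n\le\operatorname{sdim}\mathcal K-u$ with $u>0$, then the kernel of a standard Gaussian matrix with $n$ rows meets $\mathcal K\setminus\{0\}$ with probability at least $1-4\exp\big(-u^2/(8(\operatorname{sdim}\mathcal K+u))\big)$.

**(F4)** (Batson et al., 2012, Theorem 3.1.) If finitely many vectors $x_i$ span a space of dimension $p$, there are weights $w_i\ge0$, at most $4p$ of them nonzero, with $\sum x_ix_i^T\preceq\sum w_ix_ix_i^T\preceq9\sum x_ix_i^T$.

**(F5)** (Seginer, 2000.) If $Y$ is a square matrix with i.i.d. centered entries and rows $Y_i$, then $\mathbb E\|Y\|\le K\,\mathbb E\max_i\|Y_i\|$ for an absolute constant $K$.

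### Proof of Lemma 1

Assumption 1 forces $s\to\infty$. Hence $r/s\le\omega(1)^2\to0$.

There is a constant $\alpha>0$ with $\omega(\alpha s)\le1/2$ for all large $d$, since otherwise a diagonal choice of $t$ contradicts Assumption 2. Let $x$ lie in the column or row space of $C^*$. Deleting its $\lfloor\alpha s\rfloor$ largest entries leaves at least $3/4$ of $\|x\|^2$, and each remaining entry has magnitude at most $\|x\|_1/(\alpha s)$. Thus $\|x\|_1\ge h\|x\|$, where $h^2=3\alpha s/4$. Apply this to the columns, then use Minkowski's inequality, then apply it to the rows:
$$\|C^*\|_1\ge h\sum_j\Big(\sum_i(C^*_{ij})^2\Big)^{1/2}\ge h\,\nu(C^*)\ge h^2\|C^*\|_F.$$
So $\kappa_0\ge c_0s^2$ with $c_0=(3\alpha/4)^2$.

Since $\Psi$ is monotone and homogeneous, $c_0\Psi(Rd,s^2)\le n^*\le\Psi(Rd,s^2)$. The order of $n^*$ now follows from (3). The last claim follows from $\log(eRd/x)\le(1+\log(M/x))\log(eRd/M)$ for $x\le M$. ∎

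### Proof of Lemma 2

Let $\mathcal B$ be the set of $8p\times d$ matrices with Frobenius norm at most $3$ and $\ell_1$ norm at most $9\sqrt pD$. Let
$$\mathcal Y=\{T\tilde B:\ \tilde B\in\mathcal B,\ T\in\mathbb R^{p\times8p},\ \|T\|\le1\}.$$

Take $Z=TB\in\mathcal Z(p,D)$. Apply (F4) to the vectors $(B_i,\|B_i\|_1)$, which span at most $p+1$ dimensions. The nonzero rows $\sqrt{w_i}B_i$, padded with zero rows, form an $8p\times d$ matrix $\tilde B$. It satisfies $B^TB\preceq\tilde B^T\tilde B$, $\|\tilde B\|_F\le3$ and $\nu(\tilde B)\le3D$. Hence $\|\tilde B\|_1\le3\sqrt{8p}\,D$ and $\tilde B\in\mathcal B$.

For each $Z$, fix a singular value decomposition $Z=U_Z\Sigma_ZV_Z^T$ with $p$ columns. Put $Y=\Sigma_ZV_Z^T$ and $Y'=\Sigma_ZU_Z^T$. Since $Y^TY=Z^TZ\preceq\tilde B^T\tilde B$, we have $Y\in\mathcal Y$. Likewise $Y'\in\mathcal Y$. For two such matrices,
$$Z_1-Z_2=U_1(Y_1-Y_2)+U_1(\Sigma_2-\Sigma_1)V_2^T+(Y_1'-Y_2')^TV_2^T.$$
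The singular values are the row norms of $Y$, so $\|\Sigma_1-\Sigma_2\|_F\le\|Y_1-Y_2\|_F$. Therefore
$$\|Z_1-Z_2\|_F^2\le5\big(\|Y_1-Y_2\|_F^2+\|Y_1'-Y_2'\|_F^2\big),$$
and Sudakov–Fernique gives $w(\mathcal Z(p,D))\le2\sqrt5\,w(\mathcal Y)$.

The operator norm ball of $\mathbb R^{p\times8p}$ has a $1/2$-net of size at most $5^{8p^2}$. The maximum of a linear functional over the ball is at most twice its maximum over the net. For fixed $T$ in the ball, $\sup_{\tilde B\in\mathcal B}\langle G,T\tilde B\rangle$ is $3$-Lipschitz in $G$, and its mean is at most $w(\mathcal B)$ by Sudakov–Fernique. So (F1) gives $w(\mathcal Y)\le2w(\mathcal B)+Kp$.

Finally, (5) gives $w(\mathcal B)\le9\sqrt pD\tau+3\sqrt{8pd\,\mu(\tau)}$. Take $\tau^2=2\log(ed/D^2)$ and use $\mu(\tau)\le e^{-\tau^2/2}$. ∎

### Proof of Lemma 3

Choose an orthonormal basis $x_1,x_2,\dots$ of $\mathcal C$ that diagonalizes the form $\|x_{P^c}\|^2$. The vectors $(x_i)_{P^c}$ are mutually orthogonal, and hence so are the $(x_i)_P$. Order the basis so that $\|(x_i)_{P^c}\|\le\delta$ exactly for $i\le a$. Let $W=[x_1,\dots,x_a]$, and let $\Pi$ project onto the range of $W_P$. This range has dimension $a$ because $\delta<1$.

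For $x=\sum\alpha_ix_i$, we have $(\mathrm{Id}-\Pi)x_P=\sum_{i>a}\alpha_i(x_i)_P$. Its squared norm is at most $\sum_{i>a}\alpha_i^2\le\|x_{P^c}\|^2/\delta^2$. This proves (i).

Since $\|U^TW\|\le\|U_P\|+\|W_{P^c}\|\le\gamma$, the matrix $F=[U,W]$ has full column rank and its pseudoinverse satisfies $\|F^+\|\le2$. Note that $(\mathrm{Id}-\Pi)W=W_{P^c}$, and define
$$\Phi=\mathrm{Id}-\Pi+[\Pi U,\,-W_{P^c}]\,F^+.$$
Then $\Phi U=U$ and $\Phi W=0$. The last term has norm at most $2(\|U_P\|+\delta)\le2\gamma$. This proves (ii). ∎

### Proof of Lemma 4

Fix $\Pi$ of rank $a$. The entries in row $i$ of $\Pi G$ have variance $\Pi_{ii}\le1$. Since $(\sqrt{\Pi_{ii}}\,|g|-\tau)_+^2\le\Pi_{ii}(|g|-\tau)_+^2$,
$$\mathbb E\|\operatorname{soft}_\tau(\Pi G)\|_F^2\le d\,\mu(\tau)\operatorname{tr}\Pi=ad\,\mu(\tau).$$
Also, $\|\operatorname{soft}_\tau(\Pi G)\|_F$ is $1$-Lipschitz in $G$.

Let $\zeta=\sqrt{s/d}$. For each rank $a\le R$ and each set of $s$ coordinates, take a $\zeta$-net in operator norm of the orthonormal $a$-frames on that set, of size at most $(3/\zeta)^{sa}$. Every $\Pi\in\mathcal P$ is within $2\zeta\sqrt R$, in Frobenius norm, of a projection of the same rank from these nets. The replacement changes $\|\operatorname{soft}_\tau(\Pi G)\|_F$ by at most $2\zeta\sqrt R\|G\|$, whose mean is at most $4\sqrt{Rs}$. The logarithm of the number of remaining pairs $(\Pi,\tau)$ is $O(Rs\log(ed/s))$. Apply (F1). ∎

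### Proof of Proposition 1

Pad all matrices with zero rows to size $d\times d$. The quantities $U$, $V$ and $\kappa_\ell$ are unchanged by rescaling $C^*$. We may therefore write $H\in\mathcal T_\theta$ as $H=C-C^*$, where $\|H\|_F=1$, $\operatorname{rank}C\le R$ and $\|C\|_1\le\|C^*\|_1+\theta s$. Then $\operatorname{rank}H\le2R$ and
$$\|H_{S^c}\|_1\le\|C^*\|_1-\|C_S\|_1+\theta s\le\sqrt{\kappa_R}+\theta s,\qquad\|H\|_1\le3s. \tag{6}$$

Call a term *negligible* if it is bounded above, uniformly in $C$, by a nonnegative random variable of mean $o(\sqrt{n^*})$. All $o(\cdot)$ terms below are uniform in $C$. By passing to subsequences, it suffices to treat three cases:

- **Case A:** $R/s$ is bounded away from zero.
- **Case B:** $R=o(s)$ and $Rd/s^2\to\infty$. Here $s^2=o(n^*)$.
- **Case C:** $R=o(s)$ and $Rd=O(s^2)$. Here $n^*\asymp Rd$.

**Case A.** We have $Rd/s^2\to\infty$. Put $\tau^2=2\log(Rd/s^2)$, so that $n^*\asymp s^2\tau^2$. The matrix $H_{S^c}=H-H_S$ has rank at most $4R$, and hence nuclear norm at most $2\sqrt R$. By (5) and (6),
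$$\langle G,H\rangle\le\|G_S\|_F+\tau(\sqrt{\kappa_R}+\theta s)+2\sqrt R\,\|\operatorname{soft}_\tau(G)\|.$$
By (F5) and (F1), the last term has mean $O(\sqrt{Rd\mu(\tau)}+\sqrt{R\log d})=O(s+\sqrt{R\log d})$. Since $R=o(s^2)$, we have $R\log d=R\tau^2/2+R\log(s^2/R)=o(n^*)$. The first and last terms are therefore negligible. As $s\le\sqrt{\kappa_R/c_0}$, it remains to show that $\kappa_R\tau^2\le(1+o(1))n^*$.

Let $j=\lceil R/\tau^2\rceil$. By Lemma 1, $j+2r=o(R)$. Take $L$ of rank at most $R$ supported on $S$. Let $\Delta=L-C^*$, and let $\Delta'$ be its truncated singular value decomposition of rank $R-j-r$. Then $\Delta'$ is supported on $S$, $\operatorname{rank}(C^*+\Delta')\le R-j$, and
$$\|\Delta-\Delta'\|_F^2\le\frac{j+2r}{R+r}\|\Delta\|_F^2.$$
Hence
$$\|C^*\|_1-\|L\|_1\le\sqrt{\kappa_{R-j}}\,\|\Delta'\|_F+s\|\Delta-\Delta'\|_F\le\big(\sqrt{\kappa_{R-j}}+o(s)\big)\|\Delta\|_F.$$
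Thus $\kappa_{R-j}\sim\kappa_R$, and (3) gives $n^*\ge\Psi(jd,\kappa_{R-j})\sim\kappa_R\tau^2$.

**Cases B and C.** Set
$$\eta=\max(R/s,\ s/d)^{1/2},\quad t=\lceil\eta s\rceil,\quad D^2=9s/\eta,\quad\delta=\eta^{1/4},\quad\gamma=\delta+\omega(t).$$
Then $\eta,\delta,\gamma\to0$ and $t=o(s)$. Also $Rs=\eta^2M$, $RD^2=9\eta M$ and $D^2\le9\eta d$. Write $\mathcal Z=\mathcal Z(2R,D)$. Lemmas 1 and 2 give
$$w(\mathcal Z)^2/\delta^2=O\big(\sqrt\eta\,\log(e/\eta)\,n^*\big)=o(n^*).$$
So $\langle G,Z\rangle$ is negligible whenever $\delta Z\in\mathcal Z$. The error in Lemma 4 is also $o(\sqrt{n^*})$, because $Rs=o(M)$.

*Step 1: the light part.* Let $P$ index the $t$ rows of $H$ with the largest $\ell_1$ norms, and let $Q$ index the $t$ such columns. Put $I'=I\cup P$, $J'=J\cup Q$ and
$$H_0=H_{I'\times J'},\qquad A=H_{P\times J'^c},\qquad B=H_{I'^c\times Q}.$$
Then $H$ is a sum of five matrices with disjoint supports:
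$$H=H_0+A+B+H_{P^c\times J'^c}+H_{I'^c\times(J'\setminus Q)}.$$
By (6), each row outside $P$ and each column outside $Q$ has $\ell_1$ norm at most $3s/t$. Any restriction $Z$ of $H$ to a rectangle in $P^c\times Q^c$ therefore has $\nu(Z)^2,\nu(Z^T)^2\le9s^2/t\le D^2$, and so belongs to $\mathcal Z$. Also $H_0\in\mathcal Z$, since it has at most $2s\le D^2$ nonzero rows and columns. Thus $\langle G,H-A-B\rangle$ is negligible.

*Step 2: the heavy rows.* Apply Lemma 3 to the column space of $C$ with $P$, $U$ and $\delta$, obtaining $a$, $\Pi$ and $\Phi$. If $v$ is supported on $J'^c$, then $Hv=Cv$ lies in that space. So (i) gives
$$\delta(\mathrm{Id}-\Pi)A=T\,H_{P^c\times J'^c}$$
for some $T$ with $\|T\|\le1$. The left side has rank at most $2R$, Frobenius norm at most one and at most $t$ nonzero rows. Its transpose therefore has $\nu^2\le t\le D^2$. Hence it belongs to $\mathcal Z$, and $\langle G,A-\Pi A\rangle$ is negligible.

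*Step 3: the heavy columns.* We construct a projection $\Pi'$ of some rank $b$, with range supported on $Q$, such that $\langle G,B-B\Pi'\rangle$ is negligible. We also define an integer $j\le R$ and a matrix $L$ of rank at most $R-j$.

In Case B, apply Lemma 3 to the row space of $C$ with $Q$, $V$ and $\delta$, obtaining $b$, $\Pi'$ and $\Phi'$. The transpose of Step 2 shows that $\langle G,B-B\Pi'\rangle$ is negligible. Put $j=\max(a,b)$. Let $L=\Phi C$ if $a\ge b$, and $L=C\Phi'^T$ otherwise.

In Case C, apply Lemma 3 to the row space of $\Phi C$ with $Q$, $V$ and the parameter $\delta'=\sqrt\gamma\ge\delta$, obtaining $b$, $\Pi'$ and $\Phi'$. Put $j=a+b$ and $L=\Phi C\Phi'^T$. Two uses of (ii) give $\operatorname{rank}L\le R-j$.

To check negligibility in Case C, note that $\Phi C=C^*+\Phi H$. On the rows outside $I'$ it therefore equals $H+E$, where $E$ is supported on those rows and $\|E\|_F\le2\gamma$. Let $Z=H_{I'^c\times Q^c}$. By (i), there is a matrix $T$ with $\|T\|\le1$, whose nonzero columns are indexed by $Q$, such that
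$$\delta'(B+E_{I'^c\times Q})(\mathrm{Id}-\Pi')=(Z+E_{I'^c\times Q^c})\,T.$$
Thus $B-B\Pi'=ZT/\delta'+E'$, where $\|E'\|_F\le4\sqrt\gamma$. Both $B-B\Pi'$ and $ZT$ have rank at most $2R$, so $\operatorname{rank}E'\le4R$. As in Step 2, $ZT\in\mathcal Z$. Finally, $\langle G,E'\rangle\le8\sqrt{\gamma R}\,\|G\|$, which is negligible because $n^*\asymp Rd$.

*Step 4: the $\ell_1$ budget.* For the three definitions of $L$, the difference $L-C^*$ equals $\Phi H$, $H\Phi'^T$ or $\Phi H\Phi'^T$. Define $H^\circ$ by replacing $\Phi$ with $\mathrm{Id}-\Pi$ and $\Phi'$ with $\mathrm{Id}-\Pi'$ in this expression. By (ii), $\|L-C^*-H^\circ\|_F=o(1)$.

The projections act only on coordinates in $P\subset I'$ and $Q\subset J'$. This has two consequences. First, $\|H^\circ_S\|_F\le\|H^\circ_{I'\times J'}\|_F\le\|H_0\|_F$. Second, $H^\circ-H$ has at most $2ts$ nonzero entries in $S$, and its Frobenius norm is at most one. Hence
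$$\|L_S-C^*\|_F\le\|H_0\|_F+o(1),\qquad\|L_S-C_S\|_1\le\sqrt{2ts}+o(s)=o(s).$$
Since $\operatorname{rank}L_S\le R-j$, the first inequality in (6) and the definition of $\kappa_{R-j}$ yield
$$\|A\|_1+\|B\|_1\le\sqrt{\kappa_{R-j}}\,\|H_0\|_F+(\theta+o(1))s. \tag{7}$$

*Step 5: conclusion.* By Steps 1–3, up to a negligible term,
$$\langle G,H\rangle\le\langle\Pi G,A\rangle+\langle G\Pi',B\rangle. \tag{8}$$
If $a=b=0$, the right side vanishes. Otherwise $1\le j\le R$. Let $\tau$ be the minimizer in $\bar\Psi=\Psi((a+b)d,\kappa_{R-j})$. It depends only on $(a,b)$, so it takes at most $(R+1)^2$ values.

Apply (5), then (7), and then Lemma 4 to $G$ and $G^T$. Up to a negligible term, the right side of (8) is at most
$$\tau\sqrt{\kappa_{R-j}}\,\|H_0\|_F+\sqrt{ad\mu(\tau)}\,\|A\|_F+\sqrt{bd\mu(\tau)}\,\|B\|_F+(\theta+o(1))\tau s.$$
Since $\|H_0\|_F^2+\|A\|_F^2+\|B\|_F^2\le1$, the first three terms sum to at most $\bar\Psi^{1/2}$. Also $c_0s^2\tau^2\le\kappa_{R-j}\tau^2\le\bar\Psi$, which bounds the fourth.

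In Case C we have $a+b=j$, so $\bar\Psi\le n^*$. In Case B we have $a+b\le2j$, so (4) gives $\bar\Psi\le n^*+2s^2\log2=(1+o(1))n^*$. Taking the supremum over $C$ and then the expectation completes the proof. ∎

### Proof of Theorem 1

(a) Choose a fixed $\theta\in(0,1]$ with $1+\theta/\sqrt{c_0}<\sqrt{1+\varepsilon}$. By Proposition 1 and (F2), there is $c_1>0$ such that, with probability tending to one,
$$\|\mathcal X(H)\|^2\ge c_1n\quad\text{for all }H\in\mathcal T_\theta.$$
Since $\mathcal T_0\subset\mathcal T_\theta$, the matrix $C^*$ is then the unique solution of (2).

Let $\Delta=\hat C_\lambda-C^*$. Optimality gives
$$\|\xi-\mathcal X(\Delta)\|^2+\lambda\|\hat C_\lambda\|_1\le\|\xi\|^2+\lambda\|C^*\|_1.$$
If $\theta\lambda s\|\Delta\|_F\le\|\xi\|^2$, the claimed bound holds. Otherwise the last display shows that $\Delta/\|\Delta\|_F\in\mathcal T_\theta$. Using $\|C^*\|_1-\|\hat C_\lambda\|_1\le s\|\Delta\|_F$, we obtain
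$$c_1n\|\Delta\|_F^2\le\|\mathcal X(\Delta)\|^2\le4\|\xi\|^2+2\lambda s\|\Delta\|_F\le6\lambda s\|\Delta\|_F.$$
Hence $\|\Delta\|_F\le6\lambda s/(c_1n)$.

(b) Let $j$ attain the maximum in the definition of $n^*$. Put $\beta=1-\varepsilon/8$, $\kappa=\beta^2\kappa_{R-j}$ and $N=j(d-s)$. Consider the convex cone
$$\mathcal K=\{(z,v)\in\mathbb R\times\mathbb R^N:\ \|v\|_1\le\sqrt\kappa\,z\}.$$

We first bound its statistical dimension. Let $(g_0,g)$ be standard Gaussian, and let $\tau$ be the minimizer in $\Psi(N,\kappa)$. Put $v=\operatorname{soft}_\tau(g)$ and $x=(\|v\|_1/\sqrt\kappa,\,v)\in\mathcal K$. The equation for $\tau$ gives $\mathbb E\|v\|_1=\kappa\tau$. Also $\operatorname{Var}\|v\|_1\le\mathbb E\|v\|^2=N\mu(\tau)$. Since $\langle g,v\rangle=\|v\|^2+\tau\|v\|_1$,
$$\mathbb E\langle(g_0,g),x\rangle=\Psi(N,\kappa),\qquad\mathbb E\|x\|^2\le(1+1/\kappa)\Psi(N,\kappa).$$
The inner product is at most $\|x\|$ times the norm of the projection of $(g_0,g)$ onto $\mathcal K$. By Cauchy–Schwarz, for large $d$,
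$$\operatorname{sdim}\mathcal K\ge\frac{\Psi(N,\kappa)}{1+1/\kappa}\ge\frac{\beta^2n^*}{1+1/\kappa}\ge(1-\varepsilon/2)n^*.$$
In particular, $n\le(1-\varepsilon/2)\operatorname{sdim}\mathcal K$ and $\operatorname{sdim}\mathcal K\to\infty$.

Next choose a deterministic $L$ supported on $S$, of rank at most $R-j$, such that $h=\|C^*-L\|_F>0$ and
$$\|C^*\|_1-\|L\|_1\ge\sqrt{\beta\kappa_{R-j}}\;h.$$
Let $\Omega$ be a rectangle formed by $j$ rows and by $d-s$ columns outside $J$. Identify $\mathbb R^N$ with the matrices supported on $\Omega$. Since $\Omega$ and $S$ are disjoint, the map
$$(z,v)\mapsto\mathcal X(v)-z\,\mathcal X(C^*-L)/h$$
is a standard Gaussian matrix. By (F3), with probability tending to one its kernel contains a nonzero $(z,v)\in\mathcal K$, and necessarily $z>0$. The matrix $C'=L+hv/z$ has rank at most $R$ and satisfies $\mathcal X(C')=\mathcal X(C^*)$. Moreover,
$$\|C'\|_1\le\|L\|_1+\beta\sqrt{\kappa_{R-j}}\,h\le\|C^*\|_1-csh,\qquad c=(\sqrt\beta-\beta)\sqrt{c_0}.$$

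Since $C'$ has zero loss, $\|\hat C_\lambda\|_1\le\|C'\|_1$ for every $\lambda\ge0$. Therefore
$$s\|\hat C_\lambda-C^*\|_F\ge\|C^*\|_1-\|\hat C_\lambda\|_1\ge csh.$$
If $R=r$, then $\operatorname{rank}L<r$, so $h\ge\sigma_r(C^*)$. ∎

### Proof of Theorem 2

Since $R=r=o(s)$, we may pass to a subsequence in Case B or C of the proof of Proposition 1, with $\theta=0$. By (8), the directions $H$ arising from matrices $C$ with $a=b=0$ form a set of width $o(\sqrt{n^*})$. By (F2), with probability tending to one this set misses the kernel of $\mathcal X$. Every $C$ in the statement then has $j\ge1$.

The matrix $L$ of Step 3 thus has rank less than $r$. Since $\|\Phi\|,\|\Phi'\|\le1+o(1)$,
$$\sigma_r(C^*)\le\|L-C^*\|\le(1+o(1))\|C-C^*\|.$$

Now let $r=1$. If $a=1$, the proof of Lemma 3 shows that the column space of $C$ is spanned by a unit vector $x$ with $\|U^Tx\|\le\gamma=o(1)$. If $a=0$, then $\Phi=\mathrm{Id}$ and $b=1$, so the row space of $C$ is spanned by a unit vector $x$ with $\|V^Tx\|=o(1)$. In both cases $|\langle C,C^*\rangle|=o(1)\,\|C\|_F\|C^*\|_F$. ∎
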